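\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\renewenvironment{proof}{\noindent\textsc{Proof:}}{\qed\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Stop}{\textnormal{\textsc{Stop}}}

\title{On the complexity of Dynkin games with incomplete information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how hard it is to solve a zero-sum stopping game in which only one player knows which of $I$ payoff scenarios is played. For finite-horizon games on a finite Markov chain, with rational data in binary, we classify the problem of deciding whether the uninformed player should stop at once. It is polynomial-time equivalent to PosSLP for two scenarios, PSPACE-complete for three, and EXPTIME-complete for four or more. The last two lower bounds already hold for the simple random walk. We also obtain lower bounds for Gr\"un's continuous-time game with a one-dimensional state and piecewise affine data. With three scenarios and a time-dependent volatility, computing the value to exponential precision is PSPACE-hard. With six scenarios and standard Brownian motion, deciding whether the value equals the lower obstacle is EXPTIME-hard.
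\end{abstract}

\section{Introduction}

Two players watch a Markov process, and either of them may end the game before a fixed horizon. The payment depends on who stops, on the time and the state, and on a scenario $i\in\{1,\dots,I\}$ drawn in advance from a prior $p$. Player 1 is told the scenario. Player 2 can learn about it only from the fact that the game is still running.

This model is due to Gr\"un \cite{Gr}, following Aumann and Maschler \cite{AM} and Cardaliaguet and Rainer \cite{CR}. She proved that the value exists and solves a double obstacle problem with a convexity constraint in $p$. She also represented it as an infimum over martingales of beliefs. Existence and characterization have since been extended by Gensbittel and Gr\"un \cite{GG}, by De Angelis, Merkulov and Palczewski \cite{DMP}, and by De Angelis, Palczewski and Smith \cite{DPS}. Related games with two hidden states are solved in \cite{DEG,GG,ARS}. Ba\v{n}as, Ferrari and Randrianasolo \cite{BFR} give a convergent scheme for Gr\"un's equation.

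Under complete information the discrete obstacle problem is more than a characterization: one backward pass yields the value and the stopping regions. In this paper we determine how far the characterization under incomplete information can be improved in this direction. For a finite Markov chain the answer depends on $I$. With two scenarios, polynomially many arithmetic operations solve the game. With three, deciding whether a given point lies in the stopping region of Player 2 is PSPACE-complete. With four it is EXPTIME-complete, so that no polynomial-time algorithm exists, without any complexity assumption. The number of linear pieces of the value in $p$ changes at the same places. We then carry lower bounds over to the diffusion model of \cite{Gr}.

The source of the difficulty is that the belief of Player 2 can serve as memory. By stopping with suitable probabilities, Player 1 writes real numbers into its coordinates, and the threat that Player 2 stops dictates which numbers he writes. The coordinates can only be lowered, but we show that this is enough to run convex dynamic programs in $I-2$ variables. The matching upper bound for three scenarios rests on a planar counting argument.

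Many problems with partial observation are known to be hard. Examples are partially observed Markov decision processes \cite{PT}, their multi-environment version \cite{BCCHM}, best responses in stochastic games with one hidden bit \cite{Cert}, and succinctly described games with perfect recall \cite{FKS}. In these problems the players steer a state or exchange messages. Here the state is public and uncontrolled, and the only available action ends the game. For convex dynamic programming in one variable, \#P-hardness was shown by Halman et al.\ \cite{HKMOS}. We know of no earlier computational lower bound for the model of \cite{Gr}. Several tools are borrowed: the linear program for a game tree \cite{KMS}, the storage of a number together with its negative, in the spirit of \cite{EY}, subset-sum games \cite{FJ}, the folding construction of a parabola \cite{Ya}, the coding of a tape by the digits of a real number \cite{KCG}, and the doubling of a transition relation \cite{SM}.

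Our lower bounds concern exact answers or exponentially small errors, and they use payoffs of very different magnitudes. They do not exclude algorithms whose cost is polynomial in the inverse of the error. In continuous time we prove lower bounds only, and we do not claim that the numbers of scenarios are the least possible.

\section{Description of the game}

\subsection{Setup and standing assumptions}

Inequalities between vectors are componentwise, $e_i$ is the $i$-th coordinate vector of $\R^I$, $\one=\sum_ie_i$, and $\Delta(I)$ is the simplex. All numbers in an input are rational and written in binary.

A \emph{finite game} consists of a horizon $T=n\geq1$, a Markov chain $X$ on a finite set $S$ with transition matrix $\Pi$ and initial state $x_0$, and tables of vectors
\[
f(t,x)\leq h(t,x),\qquad g(x)\qquad\text{in }\Q^I,\qquad 0\leq t<n,\ x\in S.
\]
It is a \emph{random walk game} if $X$ is the simple symmetric random walk started at $0$, with $S=\{-n,\dots,n\}$.

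In a \emph{diffusion game} time runs through $[0,T]$ and $X_t=\int_0^ta(s)\,dB_s$, where $B$ is a one-dimensional Brownian motion. The functions $a,f,h,g$ are bounded, continuous and piecewise affine, and their finitely many pieces are listed in the input. We require $f\leq h$ and $f(T,\cdot)\leq g\leq h(T,\cdot)$. Such a game satisfies Assumption (A) of \cite{Gr}.

The filtration $(\mathcal F_t)$ is that of $X$ in the first case and the augmented filtration of $B$ in the second. If Player 1 stops at $\tau$ and Player 2 at $\sigma$, then in scenario $i$ Player 1 pays on average
\[
J_i(\tau,\sigma)=\E\big[f_i(\sigma,X_\sigma)1_{\sigma<\tau}+h_i(\tau,X_\tau)1_{\tau\leq\sigma,\,\tau<T}+g_i(X_T)1_{\tau=\sigma=T}\big].
\]

\subsection{Random stopping times}

A randomized stopping time is a jointly measurable family of stopping times $\mu(r)$, where $r$ is drawn uniformly from $[0,1]$. Player 1 chooses one for each scenario. We put
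\begin{equation}\label{value}
V(p)=\inf_{\mu_1,\dots,\mu_I}\ \sup_\sigma\ \sum_{i=1}^Ip_iJ_i(\mu_i,\sigma).
\end{equation}
This is the value of the game in which both players randomize. For finite games this is the minimax theorem, and for diffusion games it is \cite[Remark 3.1 and Theorem 3.2]{Gr}.

As in \cite{TV,DEG}, we describe a strategy of Player 1 by a monotone process. Its \emph{survival process} is
\[
q^i_t=p_i\,\mathrm{Leb}\{r:\mu_i(r)>t\}.
\]
Every adapted, right-continuous, nonincreasing process with $q_0\leq p$ and $q_T=0$ arises in this way, from $\mu_i(r)=\inf\{t:q_t^i\leq rp_i\}$. Up to normalization, $q_t$ is the belief of Player 2 while the game is running.

\subsection{An example}

Take $I=3$, $n=2$ and a single state. Let $f(0)=-2\cdot\one$, $h(0)=(0,2,2)$, $f(1)=(1,-1,0)$, $h(1)=2\cdot\one$ and $g=(-1,1,0)$. Stopping at the price $2$ or for the reward $-2$ never pays. So Player 1 can only lower the first coordinate at time $0$, after which Player 2 earns $|q_0^1-q_0^2|$. If $p_1\geq p_2>0$, Player 1 must therefore stop in scenario 1 with probability $1-p_2/p_1$. He is forced to copy the second coordinate of the belief into the first. Section \ref{sec:rep} builds on this operation.

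\section{Complexity of the value}

By stopping at time $0$, Player 2 guarantees exactly $\ip{p}{f(0,X_0)}$. So stopping at once is optimal if and only if
\begin{equation}\label{stop}
V(p)=\ip{p}{f(0,X_0)}.
\end{equation}
Let $\Stop(I)$ be the problem of deciding \eqref{stop} for a finite game with $I$ scenarios and a rational prior. Backward induction solves $\Stop(1)$ in polynomial time.

The problem PosSLP asks whether an integer is positive, given a straight-line program that builds it from $1$ by $+,-,\times$. It captures polynomial time with unit-cost arithmetic and lies in the counting hierarchy \cite{ABKM}.

\begin{thm}\label{main}\leavevmode
\begin{itemize}
\item[(i)] $\Stop(2)$ can be solved with polynomially many arithmetic operations and comparisons. It is equivalent to PosSLP under polynomial-time Turing reductions.
\item[(ii)] $\Stop(3)$ is PSPACE-complete.
\item[(iii)] $\Stop(I)$ is EXPTIME-complete for every $I\geq4$.
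\end{itemize}
The lower bounds in (ii) and (iii) hold for random walk games.
\end{thm}

In a finite game $V$ is a maximum of finitely many linear forms. We call the least number of forms needed its \emph{number of pieces}, and we write $N=n|S|$.

\begin{thm}\label{pieces}
There are constants $c,C>0$ such that the following holds for finite games.
\begin{itemize}
\item[(i)] If $I=2$, then $V$ has at most $2N+1$ pieces.
\item[(ii)] If $I=3$, then $V$ has at most $(2N)^{Cn}$ pieces. There are random walk games of arbitrarily large horizon with at least $2^{cn}$ pieces.
\item[(iii)] For $I=4$ there are random walk games of arbitrarily large horizon with at least $2^{2^{cn}}$ pieces.
\end{itemize}
\end{thm}

\begin{thm}\label{cont}\leavevmode
\begin{itemize}
\item[(i)] For diffusion games with three scenarios, computing $V(p)$ up to an error $2^{-k}$, with $k$ given in unary, is PSPACE-hard.
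\item[(ii)] For diffusion games with six scenarios and $X=B$, deciding \eqref{stop} is EXPTIME-hard.
\end{itemize}
\end{thm}

\begin{rem}
By the time hierarchy theorem, there is $c>0$ such that no algorithm solves the problems of Theorem \ref{main}(iii) or Theorem \ref{cont}(ii) in time $O(2^{L^c})$ on inputs of length $L$.
\end{rem}

\section{Dynamic programming}

For vectors $f\leq h$ and a continuous function $W$ on $\R_+^I$ let
\[
\Gamma_{f,h}W(q)=\min_{0\leq q'\leq q}\Big\{\ip{h}{q-q'}+\max\big(\ip{f}{q'},W(q')\big)\Big\}.
\]
This operator preserves convexity and positive homogeneity. It is nonexpansive for the supremum norm on $\{|q|_1\leq1\}$, and $\ip fq\leq\Gamma_{f,h}W(q)\leq\ip hq$.

\begin{prop}\label{dp}
For a finite game define $V_n(x,q)=\ip{g(x)}{q}$ and
\begin{equation}\label{rec}
V_t(x,\cdot)=\Gamma_{f(t,x),h(t,x)}\Big(\sum_y\Pi(x,y)V_{t+1}(y,\cdot)\Big).
\end{equation}
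Then $V(p)=V_0(x_0,p)$.
\end{prop}

\begin{proof}
Fix a survival process, put $q_{-1}=p$, and abbreviate $f_t=f(t,X_t)$, $h_t=h(t,X_t)$. The payoff against $\sigma$ is
\[
\E\Big[\sum_{t\leq\sigma,\,t<n}\ip{h_t}{q_{t-1}-q_t}+\ip{f_\sigma}{q_\sigma}1_{\sigma<n}+\ip{g(X_n)}{q_{n-1}}1_{\sigma=n}\Big].
\]
Its supremum over $\sigma$ is $\E[Y_0]$, where $Y_n=\ip{g(X_n)}{q_{n-1}}$ and
\begin{equation}\label{snell}
Y_t=\ip{h_t}{q_{t-1}-q_t}+\max\big(\ip{f_t}{q_t},\E[Y_{t+1}\mid\mathcal F_t]\big).
\end{equation}
By backward induction $Y_t\geq V_t(X_t,q_{t-1})$, with equality if each $q_t$ is chosen as a minimizer in \eqref{rec}.
\end{proof}

\begin{rem}\label{gauss}
On $\Delta(I)$, the function $\Gamma_{f,h}W$ is the convex envelope of $\min\{\ip hp,\max(\ip fp,W(p))\}$ when $W$ is convex and homogeneous. So \eqref{rec} is the discrete form of Gr\"un's equation, as used in \cite{BFR}. With measurable minimizers, the proof also computes \eqref{value} for a Gaussian random walk with bounded continuous payoffs, in any filtration for which the walk is Markov.
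\end{rem}

We shall use the operators
\[
M_iU(q)=\min_{0\leq s\leq q_i}U(q-se_i).
\]
They preserve convexity, positive homogeneity and Lipschitz constants for $|\cdot|_1$. Moreover
\begin{equation}\label{factor}
\Gamma_{f,h}W=\ip h\cdot+M_1\cdots M_I\big(\max(\ip f\cdot,W)-\ip h\cdot\big).
\end{equation}

\section{Upper bounds}

\subsection{Number of pieces}

We bound the number of pieces of all functions met in evaluating \eqref{rec} and \eqref{factor}, partial sums included.

Let $I=2$. On the segment $\Delta(2)$, a maximum with a linear form creates at most two new kinks. Sums create none. Nor does $M_1$: it either leaves $y\mapsto U(y,1)$ unchanged, or makes it constant from a kink or from $0$ onwards. The same holds for $M_2$. So all kinks lie in one set of at most $2N$ points. This proves Theorem \ref{pieces}(i).

For $I=3$ we work in the triangle $\Delta(3)$.

\begin{defi}
A \emph{frame} is a finite set of lines, including the three sides, together with finitely many convex polygons in $\Delta(3)$ whose edges lie on these lines. Its \emph{creases} are the edges of the polygons and those of its lines that pass through a corner $e_i$. It \emph{carries} a maximum $U$ of finitely many linear forms if $U$ is differentiable at all interior points outside the creases.
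\end{defi}

\begin{lem}\label{frame}
Let $U$ be carried by a frame with $l$ lines and $r$ polygons.
\begin{itemize}
\item[(i)] After adding at most one polygon and $2l$ lines, the frame carries $\max(U,\ip f\cdot)$.
\item[(ii)] After adding at most $(10r+2)l$ lines, the frame carries $M_iU$.
\end{itemize}
\end{lem}

The proof is in the appendix. What matters is that the bound in (ii) is linear in $l$, although the lines have of the order of $l^2$ crossings.

The functions carried by a frame are closed under nonnegative combinations and include the linear forms. Suppose that one frame carries all $V_{t+1}(y,\cdot)$. Apply the lemma to \eqref{factor} for each $x$ and take the union of the frames obtained. There are never more than $N$ polygons, so the number of lines grows by a factor of at most $3|S|(10N+3)^3$. Since $l\geq3$ lines cut the plane into at most $l^2$ cells, the upper bound in Theorem \ref{pieces}(ii) follows.

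\subsection{Algorithms}

We now prove the upper bounds in Theorem \ref{main}. Represent $U=\max_{z\in Z}\ip z\cdot$ by the list $Z$. Then $\lambda U+\lambda'U'$ is represented by all $\lambda z+\lambda'z'$, and a maximum with a linear form adds one vector. By the minimax theorem,
\[
M_iU(q)=\max_{z\in\operatorname{conv}Z}\ip{z-z_i^+e_i}{q}.
\]
The map $z\mapsto z-z_i^+e_i$ is linear on each side of $\{z_i=0\}$. Hence $M_iU$ is represented by the images of the points of $Z$, together with the points where segments between them cross $\{z_i=0\}$.

After each operation we delete repetitions, and then every vector that is dominated by a convex combination of at most $I+1$ others. By the theorems of Carath\'eodory and von Neumann, a vector survives exactly when it is the only maximizer on some open set. So the list that remains has one vector per piece. For fixed $I$, the domination test is a fixed Boolean combination of polynomial inequalities, by quantifier elimination.

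The whole computation consists of polynomially many list operations. At the end we test whether $\ip zp\leq\ip{f(0,x_0)}p$ for all $z$.

If $I=2$, the lists have polynomial length, so we use polynomially many arithmetic operations and comparisons. Store each number as a quotient of two integers given by straight-line programs. Then a PosSLP oracle performs the comparisons.

If $I=3$, the lists have at most exponential length. Store the numbers as unreduced fractions. A list operation multiplies their maximal bit length, counted together with that of the input, by at most a constant. So all intermediate strings have at most exponential length. Each list operation needs space logarithmic in the length of its input, because integer addition, multiplication and comparison do. We compose the operations by recomputing each intermediate symbol when it is needed. This takes polynomial space.

For arbitrary $I$, introduce variables $q_t$ and $Y_t$ for each history of $X$. Replace \eqref{snell} by two linear inequalities $\geq$, impose $0\leq q_t\leq q_{t-1}$, and minimize $Y_0$. This linear program has exponential size and value $V(p)$. Hence $\Stop(I)$ is in EXPTIME.

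\section{Alternative representation}\label{sec:rep}

For the lower bounds we describe games first by circuits and then by programs.

\subsection{Circuits}

\begin{defi}
A \emph{circuit} is a sequence of functions on $\R_+^I$, called gates. Each is a rational linear form, or is obtained from earlier gates as $U^+$, as $M_iU$, or as $\lambda U+\lambda'U'$ with rational $\lambda,\lambda'\geq0$. The last gate is the output.

A \emph{planar circuit} turns the empty list into a list with one entry by a sequence of moves. A move inserts a rational linear form, replaces an entry by two adjacent copies, replaces two adjacent entries by their sum, or applies $(\cdot)^+$ or some $M_i$ to one entry.
\end{defi}

\begin{lem}\label{circuit}
From a circuit with output $U$ one can construct in polynomial time a finite game and a rational $c>0$ with $V=cU$ on $\Delta(I)$. If the last gate is a positive part, then $f(0,x_0)=0$. A planar circuit with $m$ moves gives a random walk game with horizon $2m$.
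\end{lem}

\begin{proof}
Compute, gate by gate, a common Lipschitz constant $K$ of polynomial bit length. For every gate $W$,
\begin{equation}\label{gates}
\begin{aligned}
\Gamma_{-K\one,K\one}W&=W,&\qquad \Gamma_{0,K\one}W&=W^+,\\
\Gamma_{-K\one,K\one-Ke_i}W&=M_iW,& \Gamma_{z,z}W&=\ip z\cdot.
\end{aligned}
\end{equation}
The last identity holds for any function $W$. Call a node $(t,x)$ \emph{dead} if we put $f=h=0$ there, so that its value is $0$. We always take $g=0$.

For a circuit $U_1,\dots,U_n$, the states are the gates and one dead state. Let $C\geq1$ bound all sums $\lambda+\lambda'$. From $\lambda U+\lambda'U'$ the chain moves to $U$ and $U'$ with probabilities $\lambda/C$ and $\lambda'/C$. From $U^+$ or $M_iU$ it moves to $U$ with probability $1/C$. All remaining mass goes to the dead state. At time $t$ use the obstacles from \eqref{gates}, multiplied by $C^{t-n}$. By induction, the value in state $U_j$ at time $t\leq n-j$ is $C^{t-n}U_j$.

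For a planar circuit put $n=2m$. We place the list obtained after $j$ moves at time $n-2j$, on sites spaced $4$ apart. A move takes two steps backwards in time. In both steps each entry shifts by one site, as follows.
\begin{itemize}
\item Unary gate: all entries shift right, and the gate is applied after the second step.
\item Copy: one copy and all entries before it shift left. The others shift right.
\item Sum: the first summand and all entries before it shift right. The others shift left, so that the summands meet after the second step.
\item Insertion: the entries before the new one shift left, and the others shift right. The new entry appears after the second step.
\end{itemize}
Each move restores the spacing $4$. Call the occupied nodes \emph{live}, make all others dead, and translate so that the output is at $(0,0)$. The \emph{successors} of a live node $(t,x)$ are the live nodes among $(t+1,x\pm1)$. They are exactly the nodes from which its entry comes. So the obstacles from \eqref{gates}, multiplied by $2^{t-n}$, give each live node $2^{t-n}$ times its entry as value.
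\end{proof}

\subsection{Programs}

\begin{defi}
A \emph{program of arity $k$} is a sequence of rows. Each row is a list of functions on $[0,1]^k$ of the form
\[
F(u)=\min_{v\in[0,1]}E(u,v).
\]
The expression $E$ is built by sums and positive parts from rational affine functions of $(u,v)$ and from \emph{calls}. A call evaluates an entry of the previous row at $k$ distinct variables among $u_1,\dots,u_k,v$. When a row is read from left to right, it must call the entries of the previous row in their order, each at least once. The last row has one entry, the output.
\end{defi}

We omit arguments on which a function does not depend, and write $|A|=A^++(-A)^+$ for affine $A$. Programs can be placed side by side, after padding with rows that only copy. Multiplying all affine functions by $\lambda>0$ multiplies the output by $\lambda$.

\begin{prop}\label{compile}
Fix $k$. From a program of arity $k$ with output $F$ one can construct in polynomial time a planar circuit on $\R_+^{k+2}$ and an integer $L\geq0$ such that the output $U$ satisfies
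\[
U(L+u_1,\dots,L+u_k,L+1,1)=F(u),\qquad u\in[0,1]^k.
\]
The number of moves is linear in the number of calls, affine functions and operations of the program. Consequently, for rational $u$ and $c$, deciding whether $F(u)\leq c$ reduces to $\Stop(k+2)$ for random walk games.
\end{prop}

\begin{proof}
We work at points $q=(y,1)$, so that affine functions of $y$ are linear forms of $q$. We call $y_1,\dots,y_{k+1}$ registers. A register \emph{holds $w\in[0,1]$ at level $L$} if it equals $L+w$. Put $L_j=(4k+1)j$. For each entry $F$ of row $j$ we construct a gate $U_F$ with
\begin{equation}\label{inv}
U_F(L_j+u_1,\dots,L_j+u_k,y_{k+1},1)=F(u)\quad\text{whenever }y_{k+1}\geq L_j+1.
\end{equation}

\emph{Step 1: Transfers.} Let $U$ be $K$-Lipschitz, $a\neq b$, and $L,L'\geq0$. Consider
\[
M_b\big(U+K\,|(y_b-L')-(y_a-L)|\big).
\]
Suppose that register $a$ holds $w$ at level $L$ and that $y_b\geq L'+1$. Then the minimum is attained when $y_b$ is lowered to $L'+w$. So this gate evaluates $U$ after $w$ has been copied into register $b$ at level $L'$.

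\emph{Step 2: Calls.} Let the registers hold $(u,v)$ at level $L_j$, and consider a call of an entry $F'$. It needs only $k$ of these numbers, so one register is free at any time. For $a=1,\dots,k$ in turn, if the $a$-th argument is not in register $a$, clear that register by a transfer to the free one if necessary, and then transfer the argument there. Next, for $a=1,\dots,k$, transfer register $a$ to register $k+1$ and back.

There are at most $4k$ transfers. The $k$ transfers back write at level $L_{j-1}$. Any other transfer writes at level $L_j-m$ if it is the $m$-th in the sequence. Since $L_j-4k=L_{j-1}+1$, the condition of Step 1 always holds, and at the end $y_{k+1}\geq L_{j-1}+1$. Composing these transfers with $U_{F'}$ gives a gate that evaluates the call.

\emph{Step 3: Minimization.} Sums, positive parts and linear forms now give a gate $\widehat U$ that equals $E(u,v)$ when the registers hold $(u,v)$ at level $L_j$. If $K$ is a Lipschitz constant of $\widehat U$, then
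\[
U_F=M_{k+1}\big(\widehat U+K(L_j-y_{k+1})^++K(y_{k+1}-L_j-1)^+\big)
\]
satisfies \eqref{inv}. Indeed, no point outside $[L_j,L_j+1]$ does better than the nearest endpoint.

To pass from one row to the next, first copy each entry as often as it is called. The copies then stand in the order of the calls, so each expression can be evaluated by planar moves. Each move multiplies the bound on the Lipschitz constants by at most a polynomial factor. Hence all coefficients have polynomial bit length.

For the last assertion, apply Lemma \ref{circuit} to $(U-cq_{k+2})^+$, with $p$ proportional to $(L+u_1,\dots,L+u_k,L+1,1)$.
\end{proof}

\section{Lower bounds}

\subsection{Two scenarios}

Let $\{j,k\}=\{1,2\}$. We say that a gate $U$ \emph{stores $x$ at $j$} if $U(q)=xq_j$ whenever $q_j\leq q_k$. Suppose that this holds with $|x|>1$, and let $\varepsilon$ be the sign of $x$. Fix $q_k>0$. The convex function
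\[
q_j\mapsto\max(U(q),\varepsilon q_k)-\varepsilon q_j
\]
decreases on $[0,q_k/|x|]$ and increases on $[q_k/|x|,q_k]$. Its minimum is therefore $\varepsilon q_k-q_k/x$. It follows that
\[
M_j\big(\max(U,\varepsilon q_k)-\varepsilon q_j\big)-\varepsilon q_k
\]
stores $-1/x$ at $k$.

Call $x$ \emph{available at $j$} if the circuit has gates storing $x$ and $-x$ at $j$. Rational affine combinations of numbers available at $j$ can be made available at $j$. If $x>1$ is available at one index, then $1/x$ can be made available at the other. For $|x|\leq1$ we have
\[
y:=\frac2{3+x}+\frac2{3-x}=\frac{12}{9-x^2}>1,\qquad x^2=9-\frac{12}y.
\]
So a bounded number of gates squares a number in $[-1,1]$ and returns it at the same index. Products follow from $xx'=(\frac{x+x'}2)^2-(\frac{x-x'}2)^2$.

Represent each integer of a straight-line program as $a/b$, with $|a|\leq1$ and $0<b\leq1$ available at $2$. This is maintained by
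\[
\frac ab\pm\frac{a'}{b'}=\frac{(ab'\pm a'b)/2}{bb'/2},\qquad\frac ab\cdot\frac{a'}{b'}=\frac{aa'}{bb'}.
\]
If $U$ stores the last numerator, then $U^+(\frac12,\frac12)>0$ exactly when the last integer is positive. Lemma \ref{circuit} completes the proof of Theorem \ref{main}(i).

\subsection{Three scenarios}\label{sec:three}

A subset-sum game is given by $r$ pairs of natural numbers and a target $s^*$. A universal and an existential player alternately choose a number from the next pair. The existential player wins if the chosen numbers add up to $s^*$. Deciding whether she has a winning strategy is PSPACE-complete \cite[Lemma 2]{FJ}. We express this game by a program of arity $1$. The truth values are hidden as perturbations of a parabola, so that all functions stay convex.

Define $P_0(u)=u$ and
\[
P_{j+1}(u)=4^{j+1}u-4^j+\min_v\big\{P_j(v)+2\cdot4^j(|2u-1|-v)^+\big\}.
\]
By induction, $P_j$ is the linear interpolant of $4^ju^2$ at the multiples of $2^{-j}$. Indeed, this interpolant is nondecreasing and $2\cdot4^j$-Lipschitz, so the minimum equals $P_j(|2u-1|)$. The function $P_j$ has $2^j$ pieces and its program has $O(j)$ operations. With Proposition \ref{compile} and Lemma \ref{circuit}, this completes the proof of Theorem \ref{pieces}(ii).

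Let $S_j$ be the largest possible sum of the first $j$ choices. Take the least $\ell$ with $2^\ell\geq S_r$, and write $s=2^\ell u$. For $j=r,\dots,0$ we construct functions $W_j$ and positive integers $c_j$ with
\[
W_j(u)=c_js^2+\omega_j(s)\qquad\text{for integers }0\leq s\leq S_j.
\]
Here $\omega_j(s)\in\{0,\dots,c_j\}$, and $\omega_j(s)=c_j$ exactly when the existential player wins from the sum $s$ after $j$ choices.

Take $c_r=1$ and $W_r=(P_\ell-A)^++A$, where $A=s^2+1-(s-s^*)^2$ is affine in $u$. Then $\omega_r(s)=1_{s=s^*}$.

Given $W_j$, with Lipschitz constant $K$, let $\{a,b\}$ be the $j$-th pair and put
\[
W^a(u)=\min_v\big\{W_j(v)+K|v-u-2^{-\ell}a|\big\}-c_j(2as+a^2).
\]
At integers $0\leq s\leq S_{j-1}$ this equals $c_js^2+\omega_j(s+a)$. Define $W^b$ in the same way. If the choice is universal, take $W_{j-1}=W^a+W^b$ and $c_{j-1}=2c_j$. If it is existential, take $c_{j-1}=c_j$, $K'=c_j(4^\ell+1)$ and
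\[
W_{j-1}(u)=\min_v\big\{K'v+(W^a(u)-K'v)^++(W^b(u)-K'v)^+\big\}.
\]
This equals $\max(W^a,W^b)$ at those integers, since both values lie in $[0,K']$.

The program has polynomial size. The existential player loses exactly when $W_0(0)\leq c_0-1$. Proposition \ref{compile} completes the proof of Theorem \ref{main}(ii).

\begin{rem}\label{gap}
Since $(W_0(0)-c_0+1)^+\in\{0,1\}$, the value of the game obtained is either $0$ or a known positive rational of polynomial bit length.
\end{rem}

\subsection{Four scenarios}\label{sec:four}

Fix a language in EXPTIME. We express it by a program of arity $2$.

\medskip\noindent\emph{Step 1: A shift machine.} Given $m\geq2$ and maps $\alpha,\beta$ of $\{0,\dots,m-1\}$ into itself, consider the move
\begin{equation}\label{move}
(a_1,\dots,a_L)\mapsto(a_2+\alpha(a_1),a_3,\dots,a_L,\beta(a_1))
\end{equation}
on words of digits smaller than $m$. We claim that $m,\alpha,\beta$ can be fixed so that the following holds. From an input one computes in polynomial time a word $w$ and a polynomially bounded $\ell$. With $L=2^\ell$, the run from the word $w0\cdots0$ of length $L$ keeps all digits below $m$, and it is at $0\cdots0$ after $L^2$ moves exactly when the input is accepted.

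To see this, take a one-tape Turing machine that halts within $R$ steps, with $R$ exponential. Write its configurations over an alphabet $\{0,\dots,r-1\}$ that includes the head and its state, with $0$ as blank, and let $w$ be the initial configuration. One step applies a local rule $\rho$ to all triples of neighbouring cells.

Let a finite automaton repeatedly remove the first symbol of a queue of length $L$ and append a symbol. It remembers the last two symbols $a'',a'$ it removed, initially blanks, and on removing $a$ it appends $\rho(a'',a',a)$. If $L\geq|w|+2R+4$, each of the first $R$ rounds of $L$ moves performs one step of the machine and shifts the tape by one cell. On reading an accepting or a rejecting symbol, the automaton enters an absorbing state numbered $0$ or $1$, respectively, in which it appends blanks. Now write the first digit as $r\cdot\text{state}+\text{symbol}$. Let $\alpha$ be $r$ times the next state and $\beta$ the appended symbol. From move $(R+2)L\leq L^2$ on, the word is $0\cdots0$ or $r0\cdots0$. This proves the claim.

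Put $b=5m-4$ and $\eta=b^{-L}$. Code a word by $x=5\sum_ja_jb^{-j}\in[0,1)$. The move \eqref{move} becomes $x'=bx-d_{a_1}$, where
\[
d_a=5a-5\alpha(a)/b-5\beta(a)\eta\ \in(5a-1,5a].
\]
Write $x\to x'$ if $x,x'\in[0,1]$ and $bx-x'\in\{d_0,\dots,d_{m-1}\}$. Since $4<d_{a+1}-d_a<6$, each $x$ has at most one such $x'$.

\medskip\noindent\emph{Step 2: One move as a convex function.} For $x,x'\in[0,1]$ put $\xi=bx-x'$. Let $G(x,x')$ be the maximum of the $2m$ affine functions
\[
A_{a,c}=(c+d_a)\xi+2d_ax'-cd_a,\qquad 0\leq a<m,\quad c\in\{d_a-2,\ d_a+4\}.
\]
We claim that
\begin{equation}\label{G}
0\leq G(x,x')-(b^2x^2-x'^2)\leq4,
\end{equation}
with equality on the left exactly when $x\to x'$. Since $b^2x^2-x'^2=\xi^2+2\xi x'$,
\[
A_{a,c}-(b^2x^2-x'^2)=(\xi-d_a)(c-2x'-\xi).
\]
The two factors have a sum in $[-4,4]$, which gives the upper bound. The product vanishes at $\xi=d_a$. For the two choices of $c$, it is positive exactly when $\xi$ lies in
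\[
(d_a-2-2x',\ d_a)\qquad\text{or}\qquad(d_a,\ d_a+4-2x'),
\]
respectively. These intervals contain none of the points $d_0,\dots,d_{m-1}$, as the gaps exceed $4$. They cover each gap, as the gaps are below $6$. They also cover the rest of the range $[-x',b-x']$ of $\xi$, because $d_0\leq0$ and $d_{m-1}>b-2$. This proves \eqref{G}.

\medskip\noindent\emph{Step 3: A program for $G$.} The coefficients of $G$ lie in $\Q+\Q\eta+\Q\eta^2$, with fixed rational factors, and $\eta$ has exponentially many digits. For $y,\theta\in[0,1]$ we have
\begin{equation}\label{scale}
\min_v\{(y-v)^++\theta v\}=\theta y,\qquad\min_v\{(v-y)^+-\theta v\}=-\theta y.
\end{equation}
So if $\Lambda(u_1)=\pm\theta u_1$ is an entry of a row, the next row can contain
\[
\min_v\{(\Lambda(u_1)\mp v)^++\Lambda(v)\}=\pm\theta^2u_1
\qquad\text{or}\qquad
\min_v\{\Lambda(v)+1-v\}=\pm\theta.
\]
Starting from $\theta=1/b$, we obtain programs with $O(\ell)$ rows for the rational multiples of $\eta$, $\eta^2$, $\eta u_1$ and $\eta^2u_1$. Write $G$ as a single expression by repeated use of $\max(E,A)=(E-A)^++A$. Place side by side one of these programs for each term involving $\eta$. One more row then gives $G$.

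\medskip\noindent\emph{Step 4: Doubling.} Let $\theta_0=b^{-2}$, $\theta_{j+1}=\theta_j^2$ and $\psi(x)=(1+x^2)/4$. Start from the row
\[
F_0=(\theta_0G+1-\theta_0)/4,\qquad\Lambda_0(u_1)=\theta_0u_1.
\]
Pass from the row $(F_j,\Lambda_j)$ to $(F_j,\widetilde F_j,\Lambda_{j+1})$ and then to $(F_{j+1},\Lambda_{j+1})$, where
\begin{align*}
\widetilde F_j(u_1,u_2)&=\min_v\{(F_j(u_1,u_2)-v)^++\Lambda_j(v)\},\\
\Lambda_{j+1}(u_1)&=\min_v\{(\Lambda_j(u_1)-v)^++\Lambda_j(v)\},\\
F_{j+1}(u_1,u_2)&=\min_v\{F_j(u_1,v)+\widetilde F_j(v,u_2)\}.
\end{align*}
The calls are in the required order, and $\Lambda_j(u_1)=\theta_ju_1$. Put
\[
D_j(x,x')=F_j(x,x')-\psi(x)+\theta_j\psi(x').
\]
We show by induction that $F_j\leq\frac34\prod_{i<j}(1+\theta_i)$, that $D_j\geq0$, and that $D_j(x,x')=0$ exactly when $2^j$ arrows lead from $x$ to $x'$.

For $j=0$ this is \eqref{G}. Suppose that it holds for $j$. Since $\theta_0\leq1/36$, we get $F_j\leq\frac34(1-\theta_0)^{-1}<1$ and $F_j\geq(1-2\theta_j)/4>0$. Hence $\widetilde F_j=\theta_jF_j$ by \eqref{scale}. This gives the bound on $F_{j+1}$, and also
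\[
D_{j+1}(x,x'')=\min_{x'\in[0,1]}\{D_j(x,x')+\theta_jD_j(x',x'')\},
\]
which completes the induction.

\medskip\noindent\emph{Step 5: Conclusion.} Take $j=2\ell$ and the output
\[
F^*(u)=\min_v\{F_j(u)+\Lambda_j(v)+(\tfrac14-v)^+\}=F_j(u)+\theta_j\psi(0).
\]
The code $x^*$ of $w0\cdots0$ has polynomial bit length. The input is accepted exactly when $D_j(x^*,0)=0$, that is, when
\begin{equation}\label{accept}
F^*(x^*,0)\leq\psi(x^*).
\end{equation}
Proposition \ref{compile} gives Theorem \ref{main}(iii) for $I=4$. For larger $I$, add scenarios of probability zero.

Finally take $m=2$ and $\alpha=\beta=0$. Then $G$ does not involve $\eta$, so $F_j$ has a program with $O(j)$ operations. The function $D_j(\cdot,0)$ vanishes at the codes of all $2^{2^j}$ binary words of length $2^j$. On an interval where $F_j(\cdot,0)$ is affine, it is strictly concave and has at most two zeros. So $F_j(\cdot,0)$ has at least $2^{2^j-1}$ pieces. Proposition \ref{compile} and Lemma \ref{circuit} now give Theorem \ref{pieces}(iii).

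\section{Continuous time}

\subsection{Proof of Theorem \ref{cont}(i)}

By Remark \ref{gap}, it is enough to approximate a random walk game by a diffusion game up to an exponentially small error. Let the random walk game have horizon $n$, payoffs $f,h,g$ bounded by $K_0$, and value functions $V_t$.

\medskip\noindent\emph{Step 1: Gaussian steps.} For a large integer $D$ put $\epsilon=2^{-D}$ and $\rho=\epsilon/D$. Let $\chi$ be the trapezoidal function that equals $1$ on $[-\rho,\rho]$ and vanishes outside $[-(1+\epsilon)\rho,(1+\epsilon)\rho]$. With $\varphi$ the standard normal density, compute in time polynomial in $D$ a rational $\theta$ with $|4\rho\varphi(D)/\theta-1|\leq\epsilon$. Define
\[
f^t(x)=\theta^{-t}\sum_y\chi(x-Dy)f(t,y),
\]
where $y$ runs through the sites that the walk can reach at time $t$. Define $h^t$ in the same way, and $\bar g$ from $g$ with $t=n$.

Let $W_t$ be given by \eqref{rec} for these payoffs and standard Gaussian steps. Throughout we take $|q|_1\leq1$. Since $W_t$ lies between the obstacles, $\theta^tW_t(x,q)$ is bounded by $K_0$ and vanishes outside the supports of the trapezoids. Let $\delta_t$ be the supremum of $|\theta^tW_t(x,q)-V_t(y,q)|$ over such $q$, reachable $y$ and $|x-Dy|\leq\rho$.

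From such an $x$, a Gaussian step lands within $\rho$ of $D(y+1)$ with probability $\frac\theta2(1+O(\epsilon))$, and likewise for $D(y-1)$. It lands in the remaining parts of the supports with probability
\[
O\big(\epsilon\rho\varphi(D)+\rho\varphi(2D)\big)=O(\epsilon\theta).
\]
As $\Gamma$ is nonexpansive, $\delta_t\leq\delta_{t+1}+O(\epsilon K_0)$. Since $\delta_n=0$, we obtain $\delta_0=O(nK_02^{-D})$.

\medskip\noindent\emph{Step 2: Interpolation in time.} Let $K$ bound all $f^t$, $h^t$ and $\bar g$, and put $T=4n$. Let $a$ vanish on $[4t,4t+1]$ and be the symmetric tent of height $1$ on $[4t+1,4t+4]$. Then $(X_{4t})$ is a standard Gaussian walk, and $X$ is constant on each $[4t,4t+1]$. Take the terminal payoff $\bar g$ and the obstacles
\begin{align*}
\bar h_i(s,x)&=\min\Big\{K,\ \min_{t<n}\big(h_i^t(x)+8K|s-4t-\tfrac14|\big)\Big\},\\
\bar f_i(s,x)&=\max\Big\{-K,\ \max_{t<n}\big(f_i^t(x)-8K|s-4t-\tfrac34|\big)\Big\}.
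\end{align*}
We have $\bar h_i=K$ outside the intervals $(4t,4t+\frac12)$, and $\bar f_i=-K$ outside the intervals $(4t+\frac12,4t+1)$. So this is a diffusion game, of size polynomial in $D$ and in the size of the given game. We check that its value is $W_0(0,p)$, using Remark \ref{gauss}.

Let Player 1 follow the recursion for $W$, stopping only at the times $4t+\frac14$. By stopping in $(4t+\frac12,4t+1)$, Player 2 receives at most $f^t(X_{4t})$. Stopping elsewhere is no better than never stopping. So the value is at most $W_0(0,p)$.

Conversely, fix any strategy of Player 1, and restrict Player 2 to the times $4t+\frac34$ and $T$. Stopping after the previous such time and up to $4t+\frac34$ costs Player 1 at least $h^t(X_{4t})$. Stopping after $4n-4+\frac34$ costs at least $\bar g(X_T)$. So the payoff is at least that of the discrete game with survival process $(q_{4t+3/4})_{t<n}$, and the value is at least $W_0(0,p)$. \qed

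\subsection{Proof of Theorem \ref{cont}(ii)}

Approximation is of no use here, because \eqref{accept} can fail by a doubly exponentially small amount. We spend two more scenarios to make the answer independent of the transition probabilities.

\medskip\noindent\emph{Step 1: Zero sets.} Call a program \emph{nonnegative} if its expressions are sums of calls and of positive parts of affine functions. We convert the program of Section \ref{sec:four} into a nonnegative program of arity $4$.

Let $K\geq1$, of polynomial bit length, bound the absolute values of all its subexpressions. For $c\in[0,1]$ write $\hat c=K(2c-1)$. To each subexpression $E(w)$, where $w=(u_1,u_2,v)$, we attach a nonnegative function $H_E(w,c)$ with zero set $\{E(w)\leq\hat c\}$.

For affine $E$ take $H_E=(E-\hat c)^+$. For a positive part take $H_{E^+}=H_E+(-\hat c)^+$. For a call of an entry $\min_vE$, call $\min_vH_E$ with the corresponding arguments.

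In every sum $E_1+E_2$ of Section \ref{sec:four}, one summand depends on at most two variables. Say that $E_2$ does not depend on $w_3$. Then neither does the zero set of $H_{E_2}$, and we can take
\begin{align*}
H'(w_1,w_2,c,c_1)&=\min_{c_2}\{H_{E_2}(w_1,w_2,c,c_2)+(\hat c_1+\hat c_2-\hat c)^+\},\\
H_{E_1+E_2}(w,c)&=\min_{c_1}\{H_{E_1}(w,c_1)+H'(w_1,w_2,c,c_1)\}.
\end{align*}
We carry out these definitions one per row, from the innermost subexpressions outwards, and copy the other entries. This respects the order of calls. Condition \eqref{accept} now says that the output vanishes at a given rational point.

Proposition \ref{compile} gives a planar circuit on $\R_+^6$ and a prior $p$ at which its output vanishes exactly when \eqref{accept} holds. The penalties added in that proof are sums of positive parts of linear forms. So the circuit is built from \emph{leaves} $\ip z\cdot^+$ by copies, sums and the operators $M_i$. Lay it out on live nodes as in Lemma \ref{circuit}, inserting each leaf in one move.

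For a live node $\nu$ let $Z_\nu$ be the zero set of its entry. Let $Z'_\nu=\{q\geq0:\ip{z_\nu}q\leq0\}$ if $\nu$ is a leaf. Otherwise let $Z'_\nu$ be the intersection of the sets $Z_{\nu'}$ over the successors $\nu'$. Then
\[
Z_\nu=Z_\nu'+\R_+e_i\ \text{ if $M_i$ is applied at $\nu$},\qquad Z_\nu=Z'_\nu\ \text{ otherwise}.
\]

\medskip\noindent\emph{Step 2: The Brownian game.} Let $T=n$. Give each live node $\nu=(t,x)$ a \emph{door} $\{t\}\times(x-\frac14,x+\frac14)$ and a \emph{room} $R_\nu=(t,t+1)\times J_\nu$. Here $J_\nu$ is the open $\frac14$-neighbourhood of the convex hull of $x$ and the sites of the successors.

The union $O$ of all doors and rooms is open in $[0,T]\times\R$. Two rooms meet only when they belong to two copies with the same single successor. So a path that passes the door of $\nu$ and stays in $O$ can next pass only the door of a successor of $\nu$. It can enter the room of a leaf only through the door of that leaf.

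Let $C_i$ be the union of $O^c$ and the doors at which $M_i$ is applied. Let $K'>0$ bound the entries of all $z_\nu$ in absolute value. With distances in the maximum norm, put
\[
f=\sum_{\nu\text{ leaf}}z_\nu\operatorname{dist}(\cdot,R_\nu^c),\qquad h_i=K'\operatorname{dist}(\cdot,C_i),\qquad g=0.
\]
These functions are piecewise affine with polynomially many pieces. They satisfy $f\leq h$, $h\geq0$, $f(0,0)=0$ and $f(T,\cdot)=h(T,\cdot)=0$. We show that $V(p)=0$ exactly when $p\in Z_{(0,0)}$. Note that $V\geq0$.

\medskip\noindent\emph{Step 3: If $p\in Z_{(0,0)}$, then $V(p)=0$.} Player 1 keeps the survival process constant inside the rooms. When $(t,B_t)$ reaches the door of $\nu$ with $q\in Z_\nu$, he moves to a point of $Z'_\nu$. This requires lowering $q^i$ only if $M_i$ is applied at $\nu$, and then $h_i=0$ on the door. At the first exit from $O$ he stops in all scenarios, again at no cost. Along every path $\ip{f(s,B_s)}{q_s}\leq0$. So no $\sigma$ earns more than $0$.

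\medskip\noindent\emph{Step 4: If $V(p)=0$, then $p\in Z_{(0,0)}$.} Take survival processes $q^{(m)}$ that hold the payoff below $1/m$. Along a subsequence, $q^{(m)}_{t+1/2}$ converges weakly in $L^2(\mathcal F_{t+1/2})$ to some $Q_t$, for $t=0,\dots,n-1$. With $Q_{-1}=p$ we have $0\leq Q_t\leq Q_{t-1}$. For a live node $\nu$ at time $t$ consider the events
\begin{align*}
A_\nu&=\{(t,B_t)\text{ is in the door of }\nu,\ (s,B_s)\in O\text{ for }(t-\tfrac12)^+\leq s\leq t\},\\
A'_\nu&=\{(t,B_t)\text{ is in the door of }\nu,\ (s,B_s)\in R_\nu\text{ for }t<s\leq t+\tfrac12\}.
\end{align*}
We need two facts.

(a) Unless $M_i$ is applied at $\nu$, we have $Q^i_t=Q^i_{t-1}$ a.s.\ on $A_\nu\cap A'_\nu$. To see this, let $G_\delta$ be the event that $h_i(s,B_s)\geq\delta$ on $[(t-\frac12)^+,t+\frac12]$. The reply $\sigma=T$ gives, in the limit, $\delta\,\E[1_{G_\delta}(Q^i_{t-1}-Q^i_t)]\leq0$. By continuity of paths, the events $G_\delta$ with $\delta>0$ cover $A_\nu\cap A'_\nu$.

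(b) If $\nu$ is a leaf, then $Q_t\in Z'_\nu$ a.s.\ on $A'_\nu$. Indeed, let $\sigma$ equal $t+\frac12$ on an arbitrary event $G\in\mathcal F_{t+1/2}$, and $T$ elsewhere. Since $h\geq0$ and $g=0$, we get in the limit $\E[1_G\ip{f(t+\frac12,B_{t+1/2})}{Q_t}]\leq0$. On $A'_\nu$ the vector $f(t+\frac12,B_{t+1/2})$ is a positive multiple of $z_\nu$.

We now prove by backward induction that $Q_{t-1}\in Z_\nu$ a.s.\ on $A_\nu$. First, $Q_t\in Z'_\nu$ a.s.\ on $A'_\nu$. For a leaf this is (b). Otherwise it follows from the induction hypothesis, because $Q_t$ is $\mathcal F_{t+1/2}$-measurable and $\mathbb P(A_{\nu'}\mid\mathcal F_{t+1/2})>0$ on $A'_\nu$ for each successor $\nu'$. By (a), we then have $Q_{t-1}\in Z_\nu$ a.s.\ on $A_\nu\cap A'_\nu$. Since $Q_{t-1}$ is $\mathcal F_t$-measurable and $\mathbb P(A'_\nu\mid\mathcal F_t)>0$ on $A_\nu$, this holds a.s.\ on $A_\nu$.

For $\nu=(0,0)$ the event $A_\nu$ is certain, so $p\in Z_{(0,0)}$. \qed

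\section{Appendix: Counting creases}

\subsection{Proof of Lemma \ref{frame}(i)}

The set $P=\{p\in\Delta(3):U(p)\leq\ip fp\}$ is convex. If it has empty interior, the maximum equals $U$. Otherwise $P$ is a polygon, and the maximum is differentiable outside $\partial P$ and the old creases. Each vertex of $P$ lies on a line of the frame, since $U$ is affine near any other point. A line contains at most two vertices. So $P$ has at most $2l$ edges, and we add $P$ and the lines through these edges. \qed

\subsection{Proof of Lemma \ref{frame}(ii)}

Take $i=1$. Use the projective coordinates $y=q_1/q_3\geq0$ and $z=q_2/q_3>0$, and write $u(y,z)=U(y,z,1)$. The lines through $e_1$, $e_2$ and $e_3$ become the lines $z=\text{const}$, $y=a$ and $y=cz$, with $a,c\geq0$.

If $U(e_1)\leq0$, then $u$ is nonincreasing in $y$ and $M_1U=U$. Otherwise $u(\cdot,z)$ has a minimum $m(z)$ and a largest minimizer $\gamma(z)$. The function $m$ is convex and piecewise affine. Over a closed interval on which it is affine, the minimizers form a convex polyhedron. So $\gamma$ is continuous and piecewise affine, with finitely many pieces.

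Where $\gamma(z)>0$, the right derivative of $u(\cdot,z)$ at $\gamma(z)$ is positive and the left one is not. The side $y=0$ is a crease as well. Hence the graph of $\gamma$ lies in the union of the creases.

The function $M_1U$ equals $u$ for $y\leq\gamma(z)$ and $m(z)$ for $y\geq\gamma(z)$. So it is enough to add the lines $z=z_0$ for which $m$ has a kink at $z_0$. Consider such a line that is not yet in the frame, and put $w=(\gamma(z_0),z_0)$.

Two creases that are not collinear pass through $w$. Otherwise the creases near $w$ would lie on a single line, the graph would follow it, and $u$ would be affine along it. Then $m$ would have no kink at $z_0$. There are two cases.

\emph{Case 1: one of the two creases is an edge of a polygon $P$.} The other lies on a line $\lambda$ of the frame that crosses the line of this edge. So $w$ is an endpoint of $P\cap\lambda$. Each line $\lambda$ has at most $2r$ such endpoints, which we call \emph{marked}. This case gives at most $2rl$ points.

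\emph{Case 2: the two creases are $y=a$ and $y=cz$, with $a,c>0$.} The graph cannot follow both lines near $w$. So for one of them, say $\lambda$, the point $w$ is an endpoint of a connected component of the intersection of $\lambda$ with the graph. We count the gaps between consecutive components.

Let $\lambda$ be $y=a$. On a gap, $\gamma-a$ has constant sign and vanishes at both ends. So $\gamma$ is strictly decreasing next to one of the ends. But $y$ is nondecreasing in $z$ along all lines through $e_2$ or $e_3$, and a graph cannot follow a line $z=\text{const}$. Next to this end, the graph must therefore follow an edge of a polygon that is not contained in $\lambda$. Hence this end is marked.

Let $\lambda$ be $y=cz$. On a gap, $\gamma(z)/z$ is strictly increasing next to one of the ends, whereas $y/z$ is nonincreasing in $z$ along all lines through $e_2$ or $e_3$. Again this end is marked.

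A marked point bounds at most two gaps. So each $\lambda$ has at most $4r$ gaps, at most $4r+1$ components, and at most $8r+2$ endpoints of components. The two cases together give at most $2rl+(8r+2)l=(10r+2)l$ new lines. \qed

\begin{thebibliography}{99}\small
\bibitem{ABKM} E. Allender, P. B\"urgisser, J. Kjeldgaard-Pedersen and P. B. Miltersen. On the complexity of numerical analysis. \emph{SIAM J. Comput.} 38, 2009.
\bibitem{ARS} G. Ashkenazi-Golan, C. Rainer and E. Solan. Solving two-state Markov games with incomplete information on one side. arXiv:1903.07439.
\bibitem{AM} R. J. Aumann and M. B. Maschler. \emph{Repeated Games with Incomplete Information}. MIT Press, 1995.
\bibitem{BFR} L. Ba\v{n}as, G. Ferrari and T. A. Randrianasolo. Numerical approximation of Dynkin games with asymmetric information. arXiv:2312.01847.
\bibitem{BCCHM} L. Brice, F. Cano, K. Chatterjee, T. A. Henzinger and S. Muroya. Multi-environment POMDPs with finite-horizon objectives. arXiv:2605.07537.
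\bibitem{CR} P. Cardaliaguet and C. Rainer. Stochastic differential games with asymmetric information. \emph{Appl. Math. Optim.} 59, 2009.
\bibitem{Cert} \emph{Certified best-response search in multiplayer imperfect-information stochastic games}. arXiv:2612.49536.
\bibitem{DEG} T. De Angelis, E. Ekstr\"om and K. Glover. Dynkin games with incomplete and asymmetric information. \emph{Math. Oper. Res.} 47, 2022.
\bibitem{DMP} T. De Angelis, N. Merkulov and J. Palczewski. On the value of non-Markovian Dynkin games with partial and asymmetric information. \emph{Ann. Appl. Probab.} 32, 2022.
\bibitem{DPS} T. De Angelis, J. Palczewski and J. Smith. Martingale theory for Dynkin games with asymmetric information. arXiv:2510.15616.
\bibitem{EY} K. Etessami and M. Yannakakis. Recursive Markov chains, stochastic grammars, and monotone systems of nonlinear equations. \emph{J. ACM} 56, 2009.
\bibitem{FJ} J. Fearnley and M. Jurdzi\'nski. Reachability in two-clock timed automata is PSPACE-complete. arXiv:1302.3109.
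\bibitem{FKS} J. Feigenbaum, D. Koller and P. Shor. A game-theoretic classification of interactive complexity classes. \emph{Proc. Structure in Complexity Theory}, 1995.
\bibitem{GG} F. Gensbittel and C. Gr\"un. Zero-sum stopping games with asymmetric information. \emph{Math. Oper. Res.} 44, 2019.
\bibitem{Gr} C. Gr\"un. On Dynkin games with incomplete information. \emph{SIAM J. Control Optim.} 51, 2013. Numbering as in arXiv:1207.2320.
\bibitem{HKMOS} N. Halman, D. Klabjan, M. Mostagir, J. Orlin and D. Simchi-Levi. A fully polynomial-time approximation scheme for single-item stochastic inventory control with discrete demand. \emph{Math. Oper. Res.} 34, 2009.
\bibitem{KCG} P. Koiran, M. Cosnard and M. Garzon. Computability with low-dimensional dynamical systems. \emph{Theoret. Comput. Sci.} 132, 1994.
\bibitem{KMS} D. Koller, N. Megiddo and B. von Stengel. Fast algorithms for finding randomized strategies in game trees. \emph{Proc. STOC}, 1994.
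\bibitem{PT} C. H. Papadimitriou and J. N. Tsitsiklis. The complexity of Markov decision processes. \emph{Math. Oper. Res.} 12, 1987.
\bibitem{SM} L. J. Stockmeyer and A. R. Meyer. Word problems requiring exponential time. \emph{Proc. STOC}, 1973.
\bibitem{TV} N. Touzi and N. Vieille. Continuous-time Dynkin games with mixed strategies. \emph{SIAM J. Control Optim.} 41, 2002.
\bibitem{Ya} D. Yarotsky. Error bounds for approximations with deep ReLU networks. \emph{Neural Networks} 94, 2017.
\end{thebibliography}

\end{document}
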